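# The Value of Foresight for Peak Age of Information in MEC Systems: Prophet Inequalities With and Without Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mobile edge computing (MEC) system, a source must decide when to generate an update without knowing how long transmission and computation will take. We ask how much of the average peak age of information (PAoI) is due to this ignorance. We consider one generate-at-will source with instantaneous feedback and compare it with a clairvoyant source that knows every service time in advance. For a channel followed by one non-preemptive server, we give a distribution-free policy whose expected cost is within a factor 6/5 of the clairvoyant cost on every sequence of service times. For any lossless first-come-first-served (FCFS) tandem with a constant forward propagation delay, alternating bursts of two and three updates, started at a random phase, achieve the factor 7/5. The constant 6/5 is optimal even for known i.i.d. service times. So is 7/5, both for every positive propagation delay and in the limit of many stages. For a channel followed by one preemptive server, no constant exists: with i.i.d. transmission times $T$ and computation times $C$, the worst-case factor is $\sqrt{\mathbb E[C]/(2\mathbb E[T])}+O(1)$.

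## I. Introduction

Many monitoring applications send raw measurements to an edge server, and only the processed result is useful to the destination. The freshness of that result is measured by the Age of Information (AoI), the time since the newest delivered update was generated [1]. The peak AoI is its value just before a delivery [2].

Zhu and Gong [3] minimized the average PAoI of such a system for a source that may transmit a new update while the previous one is being computed. The source has to guess. If it sends too late, the server idles. If it sends too early, the new update waits at a non-preemptive server, or destroys the old update at a preemptive one. They showed how to make the best guess when the service times are i.i.d. with known distributions.

We ask what guessing costs: **how much lower could the PAoI be if the source knew all transmission and computation times beforehand?** The answer limits what any predictor of channel or server delays can gain. It also separates the two servers of [3]. Without preemption, a fixed periodic rule has the best possible guarantee against perfect prediction. With preemption, the gain from prediction is unbounded.

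### A. Related Work

One group of works optimizes over causal policies for a stochastic model. Sun et al. [4] treat a single non-preemptive server. Champati et al. [5] prove that a fixed threshold minimizes PAoI for a single preemptive server, and Li, İnce and Uysal [6] study optimal preemption for average AoI. The closest work is [3], together with its multi-source extension [7]. Tang et al. [8] learn a sampling rule when the delay distribution is unknown. The benchmark in all these works is causal.

A second group compares online policies with an offline optimum, for adversarial channel states [9] or for exogenous updates of arbitrary sizes at one server [10]. The decision there is which user or update to serve. We are not aware of an earlier comparison with a clairvoyant source for the timing problem of [3].

Such comparisons are called prophet inequalities in optimal stopping [11], where cost minimization in general admits no constant factor [12]. Our lower bounds borrow two standard devices from that field: rare large values, and distributions that make many thresholds equally bad. We also use the longest-path formula for tandem queues [13] and the no-wait flow-shop schedule [14]. Our upper bound combines batches served by an empty network, as in the saturation rule [15], with averaging over shifts, as in [16].

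### B. Main Results

All results concern the average PAoI of one source with instantaneous feedback.

- In the non-preemptive system of [3], a policy of period five is 6/5-competitive on every input (Theorem 1). For i.i.d. inputs we find the exact worst-case factor for each value of $\mathbb E[C]/\mathbb E[T]$. Its maximum is 6/5 (Theorem 2).
- In a lossless FCFS tandem with $n$ stages and forward propagation delay $\delta$, alternating bursts of two and three are 7/5-competitive (Theorem 3). This is optimal if $\delta>0$. If $\delta=0$ and $n\ge3$, the optimal factor lies between $(7n-1)/(5n+1)$ and $7/5$ (Theorem 4). We do not determine it exactly in that case.
- For $\delta>0$, the burst sizes are forced. On a constant input with small service times, every 7/5-competitive policy lets the system empty after two or three updates, equally often (Proposition 1). Without randomization, the optimal competitive ratio is 4/3 in the system of [3] and 3/2 in all the other tandems (Proposition 2).
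- In the preemptive system of [3] with i.i.d. inputs, we determine the worst-case factor up to an additive constant (Theorem 5).

Section II gives the model. Sections III and IV treat the two kinds of server, Section V evaluates examples, and Section VI concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

Packets $k=1,2,\dots$ pass through $n\ge2$ stages. Stage 1 is the channel. After leaving it, a packet takes a constant time $\delta\ge0$ to reach stage 2. Packet $k$ needs service time $X_{k,j}>0$ at stage $j$, and we call the array $X$ the *input*. We write $T_k=X_{k,1}$.

The *basic system* is the one in [3], where $n=2$ and $\delta=0$. There we write $C_k=X_{k,2}$.

Packet $k$ is generated at time $S_k$ and enters the channel at once. A *schedule* is a sequence with $S_1=0$ and $S_{k+1}\ge S_k+T_k$. We consider two systems.

1. *Without preemption.* Stages $2,\dots,n$ are FCFS single servers with unlimited buffers, and no packet is lost.
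2. *With preemption* (basic system only). An arrival discards the packet being computed. Packet $k$ is therefore delivered exactly when $S_k+T_k+C_k\le S_{k+1}+T_{k+1}$.

Let $D_k$ be the delivery time of packet $k$ and $A_k=D_k-S_k$ its system time. If $i_1<i_2<\cdots$ are the delivered packets, the peaks are $P_k=D_{i_k}-S_{i_{k-1}}$ for $k\ge2$. We set $P_k=\infty$ if fewer than $k$ packets are delivered.

The source learns of each service completion immediately. A *causal* policy uses this feedback and a random seed independent of the input. Formally, for a fixed seed, two inputs that give the same feedback on $[0,t)$ give the same generation times in $[0,t)$. A *clairvoyant* policy may use the whole input.

**Remark.** In [3], the source may generate only when the server's queue is empty. Our lower bounds do not need this restriction, and the policies that attain our bounds in the basic system obey it. The results for that system therefore hold under either convention.

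### B. Problem Formulation

The average PAoI of a policy $\pi$ is
$$
\mathcal P_\pi=\limsup_{K\to\infty}\frac1K\,\mathbb E\sum_{k=2}^{K+1}P_k .
$$
An input is *i.i.d.* if its entries are independent, have finite means, and have a distribution that depends only on the stage. Atoms are allowed. For such an input, let $\mathcal P^{\rm ca}$ and $\mathcal P^{\rm cl}$ be the infima of $\mathcal P_\pi$ over causal and clairvoyant policies. The causal policy may depend on the distributions.

We study three suprema of $\mathcal P^{\rm ca}/\mathcal P^{\rm cl}$ over i.i.d. inputs:

- $\rho(n,\delta)$, for the non-preemptive tandem;
- $\rho^{\rm wop}(r)$ and $\rho^{\rm wp}(r)$, for the basic system without and with preemption, subject to $\mathbb E[C]/\mathbb E[T]=r$.

Without preemption we also use the finite-horizon cost
$$
J_K=D_K+\sum_{k=1}^K A_k=A_1+A_K+\sum_{k=2}^K P_k. \tag{1}
$$
Since $0\le A_K\le P_{K+1}$, we have $\mathcal P_\pi=\limsup_K\mathbb E[J_K]/K$ whenever $\mathbb E[A_1]<\infty$.

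Let $J_K^*$ be the minimum of $J_K$ over all schedules. A causal policy is *$\rho$-competitive* if there is a constant $\kappa$ such that $\mathbb E[J_K]\le\rho J_K^*+\kappa$ for every deterministic input and every $K$. The expectation is over the seed. Averaging over the input shows that a $\rho$-competitive policy can exist only if $\rho\ge\rho(n,\delta)$.

## III. The Non-Preemption Case

We first identify the clairvoyant optimum. We then treat the basic system and general tandems, and finally examine which features of our policies are necessary.

### A. The Optimality of No-Wait Schedules

For $k\le l$, let $M_{k,l}$ be the time needed to deliver packets $k,\dots,l$ when they are sent back to back into an empty system. It equals $\delta$ plus the largest sum of entries of $X$ along a monotone lattice path from $(k,1)$ to $(l,n)$. Unrolling the FCFS recursion, as in [13], gives for every schedule
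$$
D_l=\max_{k\le l}\{S_k+M_{k,l}\}. \tag{2}
$$

**Lemma 1.** *Every schedule has $A_k\ge M_{k,k}$ and $P_k\ge M_{k-1,k}$. The schedule $S_k=S_{k-1}+M_{k-1,k}-M_{k,k}$ attains all these bounds, and no packet waits under it. Hence*
$$
J_K^*=M_{1,1}+M_{K,K}+\sum_{k=2}^K M_{k-1,k}, \tag{3}
$$
*and $\mathcal P^{\rm cl}=\mathbb E[M_{1,2}]$ for an i.i.d. input.*

*Proof.* See Appendix A. ∎

A clairvoyant source thus minimizes all peaks simultaneously. We compete with it using policies that need no timer and no statistics.

**Definition 1 (Burst Policy).** Partition the integers into consecutive blocks whose sizes repeat the pattern $m_1,\dots,m_p$. Shift the partition by a uniformly random integer modulo $m_1+\dots+m_p$. The packets in one block form a *burst*. The policy $\mathsf B(m_1,\dots,m_p)$ sends the packets of each burst back to back, and starts the next burst when all of them have been delivered.

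### B. The Optimality of Burst Policies in the Basic System

**Theorem 1.** *In the basic non-preemptive system, $\mathsf B(1,2,2)$ satisfies $\mathbb E[J_K]\le\frac65J_K^*$ for every input and every $K$.*

*Proof.* See Appendix B. ∎

The fixed threshold policy of [3] generates packet $k+1$ a time $\min\{\theta,C_k\}$ after packet $k$ starts computing. In these terms, $\mathsf B(1,2,2)$ repeats the thresholds $\infty,0,\infty,0,\infty$. The next theorem shows that knowing the distributions does not improve its guarantee.

**Theorem 2.** *For every $r>0$,*
$$
\rho^{\rm wop}(r)=\frac{2+2r}{2+2r-\min\{1,r/2\}} .
$$
*On every i.i.d. input, the better of the thresholds $0$ and $\infty$ is within this factor of $\mathcal P^{\rm cl}$. The maximum over $r$ is at $r=2$, so $\rho(2,0)=6/5$.*

*Proof.* See Appendix C. ∎

It is shown in [3] that one of these two thresholds is optimal for exponential computation times. Theorem 2 gives the same pair a sharp guarantee for all distributions.

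### C. The Optimality of Burst Policies in General Tandems

In a longer system, a clairvoyant source may keep arbitrarily many packets in flight. A causal source needs only three to stay within a fixed factor of it.

**Theorem 3.** *In the non-preemptive tandem with any $n\ge2$ and $\delta\ge0$, $\mathsf B(2,3)$ satisfies $\mathbb E[J_K]\le\frac75J_K^*$ for every input and every $K$.*

*Proof.* See Appendix D. ∎

For the converse, we use a deterministic pipeline whose last server occasionally stalls. Fix $s\ge\tau>0$ and $0<\varepsilon<1$, and put
$$
d=\delta+(n-1)\tau,\qquad y=d+\tau,\qquad H=y+s/\varepsilon .
$$
The *stall input* has $X_{k,j}=\tau$ for $j<n$ and $X_{k,n}=\tau+H\xi_k$, where the $\xi_k$ are independent Bernoulli variables with mean $\varepsilon$.

**Lemma 2.** *On the stall input, $\mathcal P^{\rm cl}=d+2\tau+2s+2\varepsilon y$, and*
$$
\mathcal P^{\rm ca}\ge d+2\tau+2s+\min_{m\in\{1,2,\dots\}}\left\{\frac dm+\frac{(m-1)s}{2}\right\}. \tag{4}
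$$

*Proof.* See Appendix E. ∎

The term $d/m$ is the cost of sending only $m$ packets per round trip. The term $(m-1)s/2$ is the cost of packets trapped behind a stall. At $s=d/3$, the sizes $m=2$ and $m=3$ tie.

**Theorem 4.** *If $\delta>0$, then $\rho(n,\delta)=7/5$ for every $n\ge2$. If $n\ge3$, then*
$$
\frac{7n-1}{5n+1}\le\rho(n,0)\le\frac75 .
$$

*Proof.* See Appendix F. ∎

So 7/5 is the best constant valid for all tandems. This is true whether the input is adversarial or i.i.d. with known distributions.

### D. The Necessity of Bursts and Randomization

The *constant input* has all service times equal to $\tau$. A *busy period* is a maximal run of consecutive packets in which each packet after the first is generated strictly before its predecessor is delivered.

**Proposition 1.** *Let $\delta>0$, and run any 7/5-competitive policy on the constant input. Let $Kg_m$ be the expected number of busy periods of size $m$ among the first $K$ packets. Then, for $m=2$ and $m=3$,*
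$$
\lim_{\tau\to0}\ \limsup_{K\to\infty}\ |g_m-1/5|=0 .
$$

*Proof.* See Appendix G. ∎

Since $2/5+3/5=1$, these busy periods contain almost all packets. In particular, a policy that keeps the pipeline continuously occupied cannot attain the ratio 7/5.

**Proposition 2.** *Without preemption, the best competitive ratio of a deterministic causal policy is 4/3 in the basic system and 3/2 for every other pair $(n,\delta)$.*

*Proof.* See Appendix G. ∎

The ratio 3/2 is attained by a sliding window of two, which sends whenever the channel is idle and at most one packet is undelivered.

## IV. The Service Preemption Case

With preemption, a clairvoyant source can discard a long computation at the price of one transmission. A causal source must first wait to discover that the computation is long. The difference grows as transmissions become cheap relative to computations.

**Theorem 5.** *In the basic preemptive system, for every $r>0$,*
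$$
\sqrt{\frac r2}-\frac34\ \le\ \rho^{\rm wp}(r)\ \le\ \sqrt{\frac{r+1}2}+\frac72 .
$$
*The upper bound holds even if the causal source uses only fixed thresholds.*

*Proof.* See Appendix H. ∎

Theorems 2 and 5 point in opposite directions. As computation comes to dominate transmission, $\rho^{\rm wop}(r)$ tends to 1, while $\rho^{\rm wp}(r)\sim\sqrt{r/2}$.

## V. Numerical Results

The values below come from closed-form expressions.

### A. Exponential Service Times

Consider the basic non-preemptive system with exponential times of means $a=\mathbb E[T]$ and $b=\mathbb E[C]$, where $a+b=1$. Then $\mathbb E\min\{T,C\}=ab$, and Appendices B and C give the following average PAoI.

| $a:b$ | Clairvoyant | Optimal threshold of [3] | $\mathsf B(1,2,2)$ |
|---|---|---|---|
| 1:4 | 1.840 | 2.000 | 2.192 |
| 1:1 | 1.750 | 2.000 | 2.000 |
| 4:1 | 1.840 | 1.880 | 1.952 |

The burst policy is optimal in the worst case, but a tuned threshold can beat it on a given distribution.

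### B. Propagation Delay With Rare Stalls

Take the stall input with $\delta=1$, and let $\tau,\varepsilon\to0$. The clairvoyant PAoI tends to $1+2s$, and that of $\mathsf B(m)$ tends to $1+1/m+(m+3)s/2$. The table lists ratios to the clairvoyant value.

| $s$ | $\mathsf B(1)$ | $\mathsf B(2)$ | $\mathsf B(3)$ | $\mathsf B(2,3)$ |
|---|---|---|---|---|
| $\to0$ | 2 | 3/2 | 4/3 | 7/5 |
| $1/3$ | 8/5 | 7/5 | 7/5 | 7/5 |
| $\to\infty$ | 1 | 5/4 | 3/2 | 7/5 |

## VI. Conclusions

For average PAoI with instantaneous feedback, foresight is worth at most a factor 6/5 with one non-preemptive edge server. It is worth at most 7/5 over all lossless FCFS tandems with a constant forward delay. Both constants are sharp, and both are achieved by burst patterns of period five. With one preemptive server, the worst-case factor grows as the square root of the ratio of the mean service times. The exact value of $\rho(n,0)$ for $n\ge3$ remains open, as do the corresponding questions for delayed feedback and time-average AoI.

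## Appendix

### A. Proof of Lemma 1

The lower bounds follow from (2). From the path description of $M$,
$$
M_{k-1,k}-M_{k,k}=\max_{1\le j\le n}\Big\{\sum_{i\le j}X_{k-1,i}-\sum_{i<j}X_{k,i}\Big\}.
$$
The term $j=1$ is $T_{k-1}$, so the proposed schedule is feasible.

Suppose packet $k-1$ never waits. Since $S_k-S_{k-1}$ is at least the $j$-th term, packet $k$ reaches stage $j$ no earlier than packet $k-1$ leaves it. By induction, no packet waits. Thus $A_k=M_{k,k}$ and $P_k=S_k-S_{k-1}+A_k=M_{k-1,k}$. Equation (1) now gives (3). ∎

### B. Proof of Theorem 1

Put $Y_k=T_k+C_k$ and $o_k=\min\{C_{k-1},T_k\}$. Then $M_{k-1,k}=Y_{k-1}+Y_k-o_k$, so
$$
J_K^*=2\sum_{k=1}^KY_k-\sum_{k=2}^Ko_k .
$$
Truncate the bursts to $\{1,\dots,K\}$. By (1), each contributes its duration plus the system times of its packets. A singleton $\{k\}$ contributes $2Y_k$. A pair $\{k-1,k\}$ contributes
$$
M_{k-1,k}+Y_{k-1}+(M_{k-1,k}-T_{k-1})=2Y_{k-1}+2Y_k+C_{k-1}-2o_k .
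$$
Each consecutive pair is a burst with probability $2/5$. Therefore
$$
\mathbb E[J_K]=2\sum_{k=1}^KY_k+\frac25\sum_{k=2}^K(C_{k-1}-2o_k),
$$
and
$$
\frac65J_K^*-\mathbb E[J_K]=\frac25\Big[\sum_{k=1}^KY_k-\sum_{k=2}^K(C_{k-1}+o_k)\Big].
$$
This is nonnegative because $o_k\le T_k$. ∎

### C. Proof of Theorem 2

Let $a=\mathbb E[T]$, $b=\mathbb E[C]$, $o=\mathbb E\min\{T,C\}$ and $v=\min\{a,b/2\}$. The claimed value is $(2a+2b)/(2a+2b-v)$. Lemma 1 gives $\mathcal P^{\rm cl}=2a+2b-o$.

**Step 1: upper bound.** By [3, Eqs. (15), (16)], the threshold $\infty$ has average PAoI $2a+2b$. The threshold $0$ has average PAoI $2a+b+2\mathbb E(C-T)^+=2a+3b-2o$.

If $o\le v$, the threshold $\infty$ gives the bound. Otherwise $v<o\le a$, so $v=b/2$. The threshold $0$ then has ratio
$$
1+\frac{b-o}{2a+2b-o}.
$$
This decreases in $o$ and equals the claimed value at $o=b/2$.

**Step 2: lower bound.** Take $T_k=a$ and $C_k=v+H\xi_k$, where the $\xi_k$ are independent Bernoulli variables with mean $\varepsilon$. Here $H=(b-v)/\varepsilon$, and $\varepsilon$ is small enough that $H>2a$. Then $\mathbb E[C]=b$, and $o\to v$ as $\varepsilon\to0$.

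Fix a causal policy. Let $B_k=D_k-C_k$ be the time at which packet $k$ starts computing, and let $W_k=B_k-S_k-a$ be its waiting time. Let $\eta_k$ be the indicator of $S_{k+1}<B_k+v$.

Fix the seed and all $\xi_i$ with $i\ne k$. The two values of $\xi_k$ produce the same feedback before $B_k+v$, and hence the same $\eta_k$. So $\eta_k$ is independent of $\xi_k$.

Consider the excess
$$
P_{k+1}-M_{k,k+1}=W_k+B_{k+1}-B_k-\max\{a,C_k\}.
$$
We use three facts.

- The excess is at least $(W_k-a)^+$, by Lemma 1 and $B_{k+1}-B_k\ge C_k$.
- If $\eta_k=\xi_k=0$, then $B_{k+1}\ge B_k+v+a$, so the excess is at least $W_k+v$.
- If $\eta_{k-1}=\xi_{k-1}=1$, then $W_k\ge H-a$.

For $k\ge2$ they give
$$
P_{k+1}-M_{k,k+1}\ge(H-2a)\eta_{k-1}\xi_{k-1}+v(1-\eta_k)(1-\xi_k).
$$
Take expectations, sum over $k$, and pair the two terms containing each $\eta_k$. This yields
$$
\mathcal P^{\rm ca}-\mathcal P^{\rm cl}\ge\min\{b-v-2a\varepsilon,\ (1-\varepsilon)v\}.
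$$
As $\varepsilon\to0$, the right side tends to $v$ and $\mathcal P^{\rm cl}$ tends to $2a+2b-v$. ∎

### D. Proof of Theorem 3

Let $S_k$ and $D_k$ belong to a schedule attaining $J_K^*$, and put $R=\sum_{k=1}^K(D_k-S_k)$. Thus $J_K^*=R+D_K$. Extend the first $K$ terms to all integers by setting $S_k=D_k=0$ for $k\le0$ and $S_k=D_k=D_K$ for $k>K$. For every $i\ge0$, telescoping gives
$$
\sum_{k\in\mathbb Z}(D_{k+i}-S_k)=R+iD_K. \tag{5}
$$
All terms of this sum are nonnegative.

Consider a block $\{k,\dots,k+m-1\}$ of the burst policy whose intersection with $\{1,\dots,K\}$ is a nonempty set $\{k',\dots,l'\}$. The extension gives $S_{k'}=S_k$ and $D_{l'}=D_{k+m-1}$.

The burst enters an empty system. By (2), its truncated duration satisfies
$$
M_{k',l'}\le D_{k+m-1}-S_k .
$$
Similarly, each packet $l$ in it has system time at most $M_{k',l}\le D_l-S_k$. The block therefore contributes at most
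$$
G_m(k)=(D_{k+m-1}-S_k)+\sum_{i=0}^{m-1}(D_{k+i}-S_k)
$$
to the cost of the burst policy. By (5),
$$
\sum_kG_2(k)=3R+2D_K,\qquad \sum_kG_3(k)=4R+5D_K .
$$
Each integer starts a block of size two with probability $1/5$, and a block of size three with probability $1/5$. The expected cost is thus at most $(7R+7D_K)/5=\frac75J_K^*$. ∎

### E. Proof of Lemma 2

On the stall input, $M_{k-1,k}=y+\tau+H(\xi_{k-1}+\xi_k)$. Lemma 1 gives the value of $\mathcal P^{\rm cl}$.

Fix a causal policy and a horizon $K$. Let $N_k=D_k-H\xi_k$ be the time at which packet $k$ has received $\tau$ units of service at the last stage. Then
$$
N_1=y,\qquad N_k\ge S_k+y,\qquad N_{k+1}\ge N_k+H\xi_k+\tau. \tag{6}
$$
Define
$$
q_k=\#\{l:\ k<l\le K,\ S_l<N_k\}.
$$
With the seed and the other $\xi_i$ fixed, the two values of $\xi_k$ give the same feedback before $N_k$. Hence $q_k$ is independent of $\xi_k$.

**Step 1: system times.** For $l\le K$, let $u_l$ count the indices $k<l$ with $\xi_k=1$ and $S_l<N_k$. The stall intervals $[N_k,D_k]$ of these packets, together with $[N_l,D_l]$, are disjoint subintervals of $[S_l,D_l]$. So $A_l\ge H(\xi_l+u_l)$. By (6), also $A_l\ge y+H\xi_l$.

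Using the first bound when $u_l\ge1$ and the second when $u_l=0$, we get
$$
A_l\ge y+H\xi_l+(H-y)u_l .
$$
Now $\sum_lu_l=\sum_k\xi_kq_k$ and $\varepsilon(H-y)=s$. By independence,
$$
\mathbb E\sum_{l=1}^KA_l\ge K(y+s)+s\,\mathbb E\sum_{k=1}^Kq_k. \tag{7}
$$

**Step 2: grouping.** Partition $\{1,\dots,K\}$ into consecutive groups as follows. The first group starts at 1. A group that starts at $k$ has size $m=q_k+1$, and the next starts at $k'=k+m$.

To treat the last group like the others, redefine $S_{K+1}=D_K$ and $N_{K+1}=D_K+y$. Then (6) still holds, and every group has $S_{k'}\ge N_k$.

Let $e$ be the number of packets $j$ in the group with $N_j>S_{k'}$. These are its last $e$ packets, and $0\le e\le m-1$. The last group has $e=0$.

All packets of the group are generated before $N_k$. So for $j$ in the group, $q_j$ counts every later packet of the group. If $N_j>S_{k'}$, it also counts $k'$. Hence
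$$
\sum_{j=k}^{k'-1}q_j\ge\binom m2+e. \tag{8}
$$

**Step 3: total duration.** By (6), $S_{k'}\ge N_{k'-1-e}\ge N_k+(m-1-e)\tau$. It follows that
$$
N_{k'}-N_k\ge d+(m-e)\tau .
$$
If the group contains $z$ stalled packets, (6) also gives $N_{k'}-N_k\ge m\tau+Hz$. Using the first bound when $z=0$ and the second when $z\ge1$, we get
$$
N_{k'}-N_k\ge d+(m-e)\tau+(H-y)z .
$$
The left sides sum to $N_{K+1}-N_1=D_K$. Thus
$$
D_K\ge\sum_{\rm groups}\big[d+(m-e)\tau\big]+(H-y)\sum_{k=1}^K\xi_k. \tag{9}
$$
Combining (7), (8) and (9),
$$
\mathbb E[J_K]\ge K(d+2\tau+2s)+\mathbb E\sum_{\rm groups}\Big[d+s\binom m2+(s-\tau)e\Big].
$$
Since $s\ge\tau$, each bracket is at least $m$ times the minimum in (4). The group sizes sum to $K$, which proves (4). ∎

### F. Proof of Theorem 4

Theorem 3 gives the upper bounds. For every integer $m\ge1$,
$$
\frac1m+\frac{m-1}{6}-\frac23=\frac{(m-2)(m-3)}{6m}\ge0 .
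$$
If $d\ge3\tau$, apply Lemma 2 with $s=d/3$ and let $\varepsilon\to0$. This gives
$$
\rho(n,\delta)\ge\frac{7d+6\tau}{5d+6\tau}.
$$
For $\delta>0$, letting $\tau\to0$ gives $7/5$. For $\delta=0$ and $n\ge4$, the bound equals $(7n-1)/(5n+1)$.

For $\delta=0$ and $n=3$, take $s=d=2\tau$ instead. The minimum in (4) is then $2\tau$. The resulting bound is $5/4$, which is again $(7n-1)/(5n+1)$. ∎

### G. Proofs of Propositions 1 and 2

Run a $\rho$-competitive policy on the constant input. Define $y$, $q_k$ and the groups as in Appendix E, with all $\xi_k=0$. By (3), $J_K^*\le(K+1)(y+\tau)$.

Now lengthen the single service time $X_{k,n}$ by an arbitrary amount $L$. By causality, $q_k$ does not change. Each of $D_K$, $A_k$ and the system times of the next $q_k$ packets is then at least $L$. So $J_K\ge(2+q_k)L$, whereas (3) increases by at most $2L$. Letting $L\to\infty$ shows that, on the constant input,
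$$
\mathbb E[q_k]\le2\rho-2\qquad(1\le k\le K). \tag{10}
$$

**Proposition 1.** Here $o(1)$ refers to letting $K\to\infty$ and then $\tau\to0$. Let $\nu$ be the number of groups. Since $m-e\ge1$, (9) gives $J_K\ge Ky+\nu y$. Competitiveness, (8) and (10) then give
$$
\mathbb E[\nu]\le\Big(\frac25+o(1)\Big)K,\qquad
\mathbb E\sum_{\rm groups}\Big[\binom m2+e\Big]\le\frac45K. \tag{11}
$$
Add six times the first inequality to twice the second, and subtract $4\sum m=4K$. The result is
$$
\mathbb E\sum_{\rm groups}\big[(m-2)(m-3)+2e\big]\le o(1)K .
$$
For $m\notin\{2,3\}$ we have $(m-2)(m-3)\ge m/2$. So, in expectation, groups of those sizes contain $o(1)K$ packets, and only $o(1)K$ groups have $e>0$.

A group is a busy period if both it and its predecessor, if any, have $e=0$. Together with (11), this gives
$$
2g_2+3g_3=1-o(1),\qquad g_2+g_3\le\tfrac25+o(1),\qquad g_2+3g_3\le\tfrac45+o(1).
$$
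The first two relations imply $g_3\ge1/5-o(1)$. The first and third imply $g_2\ge1/5-o(1)$. The first then forces both limits to be $1/5$. ∎

**Proposition 2, lower bounds.** Let the policy be deterministic. If $q_k\ge1$ for some $k$ and $K$, then (10) gives $\rho\ge3/2$. Otherwise no two packets overlap, so $J_K\ge2Ky$ and $\rho\ge2y/(y+\tau)$. This equals $4/3$ in the basic system. In every other system we can choose $\tau$ with $y\ge3\tau$, which gives $\rho\ge3/2$.

**Proposition 2, upper bounds.** In the basic system, $\mathsf B(1)$ has cost $2\sum_kY_k$. Since $o_k\le(C_{k-1}+T_k)/2$, we have $J_K^*\ge\frac32\sum_kY_k$. The ratio is at most $4/3$.

In general, use the window $S_k=\max\{S_{k-1}+T_{k-1},D_{k-2}\}$, with $D_{-1}=D_0=0$. Then $S_{k-1}\le D_{k-2}$ and $S_k\le D_{k-2}+T_{k-1}$. Postponing these two generation times to their upper bounds cannot decrease $D_k$, by (2). After the postponement, the two packets enter an empty system back to back. Hence
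$$
D_k-D_{k-2}\le M_{k-1,k}.
$$
In the same way $D_K-D_{K-1}\le M_{K,K}$, and $D_1=M_{1,1}$. Summing gives $2D_K\le J_K^*$. Finally, $A_k\le D_k-D_{k-2}$, so $J_K\le3D_K\le\frac32J_K^*$. ∎

### H. Proof of Theorem 5

Write $a=\mathbb E[T]$, $b=\mathbb E[C]$ and $I_i=S_{i+1}-S_i-T_i\ge0$. Packet $i$ is delivered on the event $\Omega_i=\{C_i\le I_i+T_{i+1}\}$. For a constant $c$, put
$$
\Gamma_i=T_i+I_i+(T_i+C_i-c)\mathbf 1_{\Omega_i}.
$$
Whenever at least $K+1$ packets are delivered,
$$
\sum_{k=2}^{K+1}(P_k-c)=\sum_{i<i_{K+1}}\Gamma_i+A_{i_{K+1}}-D_{i_1}.
$$
Fatou's lemma therefore gives, for any policy,
$$
\sum_{i\le N}\Gamma_i\to+\infty\ \text{ a.s.}\quad\Longrightarrow\quad\mathcal P_\pi\ge c. \tag{12}
$$

**Step 1: a lower bound on $\mathcal P^{\rm cl}$.** The variables $U_i=(C_i-T_{i+1})^+$ are i.i.d. Let $F$ be their distribution function, and let $u$ be the unique solution of
$$
\int_0^uF(\theta)\,d\theta=\mathbb E(u-U_1)^+=a/2 .
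$$
Note that $u\ge a/2$. On $\Omega_i$ we have $I_i\ge U_i$, and always $C_i\ge U_i$. So every schedule satisfies
$$
\Gamma_i\ge T_i-(c-2U_i)^+ .
$$
The right side has positive mean when $c<2u$. The strong law, applied to each of its two terms, and (12) give $\mathcal P^{\rm cl}\ge2u$.

**Step 2: the upper bound.** Consider the fixed threshold policy $I_i=\min\{\theta,C_i\}$ with $F(\theta)>0$. By the renewal formula [3, Eq. (27)], which does not require densities, its average PAoI is
$$
\frac{\mathbb E[T+\min\{\theta,C\}+(T+C)\mathbf 1_\Omega]}{\Pr(\Omega)},\qquad \Omega=\{C\le\theta+T'\},
$$
where $T'$ is an independent copy of $T$. We have $\Pr(\Omega)=F(\theta)$, $\mathbb E[T\mathbf 1_\Omega]=aF(\theta)$ and $\mathbb E[C\mathbf 1_\Omega]\le\theta F(\theta)+a$. The average PAoI is thus at most
$$
a+\theta+\frac{2a+\theta}{F(\theta)} .
$$

Let $p$ be the infimum over all fixed thresholds. For $0\le\theta\le u$ we obtain
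$$
(p-a-u)F(\theta)\le2a+\theta ,
$$
which is also true when $F(\theta)=0$. Integrating over $[0,u]$ gives $p\le a+5u+u^2/a$. The threshold $\infty$ gives $p\le2(a+b)$. Using $u\ge a/2$,
$$
\frac{p}{\mathcal P^{\rm cl}}\le\min\left\{\frac72+\frac u{2a},\ \frac{a+b}u\right\}.
$$
The product of $u/(2a)$ and $(a+b)/u$ is $(1+r)/2$. One of them is therefore at most $\sqrt{(1+r)/2}$, which proves the upper bound.

**Step 3: the lower bound.** For $r\le3/2$ the claimed bound is below 1, so there is nothing to prove. Otherwise choose $x>2$ with $r=(x^2-x+1)/2$. Let $T=1$. Let $C$ be uniform on $(0,x)$ with probability $1/x$, and equal to $x^2/2$ otherwise. Then $\mathbb E[C]=r$.

A clairvoyant source can set $I_i=C_i$ if $C_i<x$, and $I_i=0$ otherwise. Exactly the packets with $C_i<x$ are then delivered, and the mean gap between their indices is $x$. Hence
$$
\mathcal P^{\rm cl}\le x+\frac x2+1+\frac x2=2x+1 .
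$$

For a causal policy, let $\theta_i\in[0,\infty]$ be the time the source would wait after packet $i$ reaches the server if no completion were reported. It is determined by the seed and $C_1,\dots,C_{i-1}$. We have $I_i\ge\min\{\theta_i,C_i\}$ and $\Omega_i=\{C_i\le\theta_i+1\}$. With $c=x^2-x$,
$$
\Gamma_i\ge\widetilde\Gamma_i:=1+\min\{\theta_i,C_i\}+(1+C_i-c)\mathbf 1_{\Omega_i}.
$$
Condition on the seed and $C_1,\dots,C_{i-1}$. There are two cases.

*Case 1: $\theta_i+1<x^2/2$.* The conditional probability of $\Omega_i$ is at most $(\theta_i+1)/x^2$. The conditional mean of $\widetilde\Gamma_i$ is therefore at least
$$
1+(1-1/x)\theta_i-(1-1/x)(\theta_i+1)=1/x .
$$

*Case 2: $\theta_i+1\ge x^2/2$.* Delivery is certain, and $\min\{\theta_i,C_i\}\ge C_i-1$. The conditional mean is at least $2r+1-c=2$.

The $\widetilde\Gamma_i$ are uniformly bounded, so the strong law for martingale differences gives $\sum_{i\le N}\widetilde\Gamma_i\to+\infty$ almost surely. By (12), $\mathcal P^{\rm ca}\ge x^2-x$. Since $x^2\ge2r$,
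$$
\frac{\mathcal P^{\rm ca}}{\mathcal P^{\rm cl}}\ge\frac{x^2-x}{2x+1}\ge\frac x2-\frac34\ge\sqrt{\frac r2}-\frac34 .\qquad∎
$$
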